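# Learned Mirror Maps Are Universal First-Order Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning with mirror descent (MetaMiDA) adapts to every task using one learned convex potential, one initialization and a constant step size. Since it has neither momentum nor memory, it is usually viewed as a nonlinear preconditioner. This work asks how much weaker it is than an arbitrary learned optimizer. Under weight decay, the gap is only a constant factor in the number of steps. On any distribution of weight-decayed convex Lipschitz tasks in dimension at least two, $3N+4$ mirror steps reproduce any deterministic method with $N$ gradient queries, to any accuracy and with probability arbitrarily close to one. For weight-decayed softmax networks, convex or not, the power of $K$ steps is characterized exactly. Here $2N$ steps suffice, and this number is optimal under the structural assumption used. On quadratic tasks in dimension $d$, any function of the loss is reproduced in $d+3$ steps, regardless of conditioning. All potentials belong to the original MetaMiDA architecture, although their depth and weights are large.

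## 1 Introduction

Meta-learning methods differ in how much of the adaptation procedure they learn. Black-box approaches train a recurrent network that maps all past gradients to the next iterate [2]. Model-agnostic meta-learning fixes the procedure to gradient descent (GD) and learns only its initialization [3]. Preconditioned GD (PGD) also learns a matrix.

Zhang, Li and Giannakis [1] replace this matrix with a nonlinear mirror map, the gradient of a convex neural network (NN). Their method, MetaMiDA, is presented as learning a loss geometry shared across tasks. They prove that meta-training approaches a stationary point, and they observe faster adaptation than with PGD. Their analysis does not determine which adaptation procedures a mirror map can represent.

This raises a natural question: *how much weaker is a learned geometry than a learned optimizer?* One might expect a large gap. The state of mirror descent records only the sum of past gradients, and its iterate is a monotone function of that sum. Our contributions show that the gap is small.

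- **C1.** For convex Lipschitz losses with weight decay, MetaMiDA simulates every $N$-query first-order method in $3N+4$ steps. It therefore attains accelerated and cutting-plane rates on every such smooth task distribution.
- **C2.** If the model has one redundant weight-decayed parameter, as softmax classifiers do, the power of $K$ steps is characterized exactly. Nesterov's method is simulated without overhead, and every $N$-query method in $2N$ steps. In general, $2N-1$ steps do not suffice.
- **C3.** For quadratic tasks with task-dependent Hessians, $d+3$ steps simulate any function of the loss. In $n$-shot ridge regression, at most $n+3$ steps simulate the Bayes estimator for any prior.

These results concern expressiveness. They do not assert that meta-training finds the potentials constructed here.

**Notation.** All vector norms are Euclidean. A $\nu$-net of a compact set is a finite subset within distance $\nu$ of each of its points. Superscripts index iterations, and the task index on iterates is often omitted.

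## 2 Preliminaries

This section defines simulation, reviews related work, and identifies the obstacles.

### 2.1 Problem setup

A task $t$ is drawn from an arbitrary probability distribution. Its training loss $\ell_t:\mathbb R^d\to\mathbb R$, including any regularizer, is continuously differentiable and measurable in $t$. MetaMiDA iterates

$$\phi^k=\nabla h^*(z^k),\qquad z^{k+1}=z^k-\alpha\nabla\ell_t(\phi^k),\tag{1}$$

where $h^*$, $z^0$ and $\alpha>0$ are shared across tasks. Let $\mathcal H$ be the class of scalar networks $h^*(z)=a_I$ with

$$a_0=z,\qquad a_i=\sigma(W_i^\top a_{i-1}+M_i^\top z+b_i),\quad i=1,\dots,I,\tag{2}$$

where $W_i$ is entrywise nonnegative and $\sigma(x)=\log(1+e^x)$. These are the convex, Lipschitz-smooth networks of [1, Theorem 1] with softplus activation. Depth and weight bounds are not fixed in advance.

An *$N$-query method* consists of Borel maps $\Phi_0,\dots,\Phi_N$, with $\Phi_0$ constant, that generate

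$$x^k=\Phi_k(g^0,\dots,g^{k-1}),\qquad g^k=\nabla\ell_t(x^k).$$

Its output is $x^N$. The maps may be tailored to the task distribution, so deterministic learned optimizers that use gradients are included.

We say that MetaMiDA *simulates* a random vector $x_t$ *in $K$ steps* if, for all $\alpha,\epsilon,\delta>0$, there are $h^*\in\mathcal H$ and $z^0$ such that

$$\Pr\big(\|\phi_t^K-x_t\|\le\epsilon\big)\ge1-\delta.$$

Simulating a method means simulating its output. Note that $K$ may not depend on $\epsilon$ or $\delta$.

### 2.2 Past works on expressiveness

The closest result is that of Finn and Levine [4], who show that one GD step can approximate any learning algorithm when the *learner model* is specially constructed. Later simulation theorems also design the network or loss [5], [6], or the game being played [7]. Discretizing information and storing it in the optimized variables are ideas from this line of work. Here the model and the losses are given, and only a convex potential and an initialization may be chosen.

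Input-convex NNs [8] approximate convex functions and their gradients [9], [10]. Those results concern a single evaluation of the mirror map. Learned mirror descent was developed in [11], and accelerated in [12] by adding momentum. A general linear preconditioner solves $T$ training problems in one step when their initial gradients are linearly independent, which requires $T\le d$ [13, Proposition 3.2]. Recently, [14] used one coordinate as a clock to make mirror descent exponentially sensitive on a designed objective. The memory coordinate in Section 3.3 is related to that device.

The universality of online mirror descent in [15] concerns regret rates rather than simulation. The impossibility of acceleration in [16], [17] concerns worst-case classes of relatively smooth functions, and does not conflict with the results below.

### 2.3 Key challenge in simulation

A general method can remember $N$ gradients, whereas (1) adds them into one vector in $\mathbb R^d$. To retain them, the iteration must send different histories to well-separated states. However, the mirror map obeys

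$$\langle\nabla h^*(z)-\nabla h^*(z'),z-z'\rangle\ge0,$$

so these moves cannot be prescribed freely. The main idea is to take a very long step and then nearly undo it. The long components satisfy the constraints imposed by convexity, while the net displacement is arbitrary.

## 3 Simulating first-order methods with MetaMiDA

We first reduce network design to a finite construction, and then treat three classes of tasks. Proofs are given in the Appendices.

### 3.1 Modeling $h^*$ via affine pieces

A *list* is a finite nonempty family of affine functions, called *pieces*. A piece is *active* at $z$ if it attains the maximum of the list there. A *run* follows (1), with $\phi^k$ equal to the slope of any piece active at $z^k$.

**Proposition 1 (From lists to networks).** *Fix a list, $z^0$, $K$ and $\alpha,\epsilon,\delta>0$. There is $h^*\in\mathcal H$, with one neuron per layer, such that with probability at least $1-\delta$ the iterates $\phi^0,\dots,\phi^K$ of (1) are within $\epsilon$ of those of some run.*

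It therefore suffices to build a list all of whose runs succeed. We may also *discard* finitely many sets of tasks of arbitrarily small probability.

The step size is immaterial. Replacing each piece $l$ by $c\,l(\cdot/c)$, and $(\alpha,z^0)$ by $(c\alpha,cz^0)$ with $c>0$, preserves the primal iterates. We take $\alpha=1$ in all constructions. By rescaling the losses, we also take the weight decay $\lambda$ below to be $1$.

### 3.2 Convex tasks with weight decay

**Assumption 1 (Weight decay).** The dimension is $d\ge2$, and $\ell_t(\phi)=f_t(\phi)+\frac\lambda2\|\phi\|^2$, where $\lambda>0$ is shared and each $f_t$ is convex and Lipschitz.

This covers logistic, softmax and Huber regression on fixed features, with a fixed isotropic Gaussian prior of the form used in [18]. The Lipschitz constant may depend on $t$.

The next proposition shows that two mirror steps can implement an arbitrary map, up to a task-dependent offset.

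**Proposition 2 (Two-step jump).** *Let $d\ge2$, $\alpha=1$ and $\ell_t=f_t+\frac12\|\cdot\|^2$, with $\|\nabla f_t\|\le G$. Suppose that, for a unit vector $u$, the limits*

$$n_t^\pm=\lim_{R\to\infty,\ v\to\pm u}\nabla f_t(Rv)\tag{3}$$

*exist uniformly in $t$, and put $n_t=n_t^++n_t^-$. Fix $\eta,\theta>0$, compact sets*

$$\Omega\subset\{z:|\langle u,z\rangle|\le\eta\},\qquad S\subset\{z:|\langle u,z\rangle|\ge3\eta\},$$

*and any map $D:S\to\mathbb R^d$. Every list can be extended so that:*

*i) the active pieces on $\Omega$ are unchanged;*

*ii) a run at $z\in S$ is, two steps later, within $\theta$ of $D(y)-n_t$ for some $y\in S$ with $\|y-z\|\le\theta$.*

To use this, assign each quantized gradient history a slot on a line orthogonal to $u$. A query moves the state off that line, and a jump takes it to the slot of the extended history. Two initial jumps measure and store $n_t$.

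**Theorem 3 (Universality of MetaMiDA).** *Under Assumption 1, MetaMiDA simulates every $N$-query method in $3N+4$ steps.*

**Corollary 4 (Acceleration without momentum).** *Suppose also that each $\nabla\ell_t$ is $\kappa\lambda$-Lipschitz, and each minimizer $\phi_t^*$ lies in the unit ball. For all $\epsilon\in(0,\frac12)$ and $\delta>0$, some $h^*\in\mathcal H$ and $z^0$ achieve $\Pr(\|\phi_t^K-\phi_t^*\|\le\epsilon)\ge1-\delta$ with*

$$K=\mathcal O\big(\min\{\sqrt\kappa,d\}\log(\kappa/\epsilon)\big).$$

### 3.3 Exact characterization for softmax networks

**Assumption 2 (One redundant parameter).** In a fixed orthonormal basis, $\phi=(x,s)\in\mathbb R^{d-1}\times\mathbb R$ and $\ell_t(x,s)=\bar\ell_t(x)+\frac\lambda2s^2$, with $\lambda>0$ shared.

**Remark 1 (Softmax models).** Adding a constant to all output biases of a softmax network leaves its predictions unchanged. Hence Assumption 2 holds for every continuously differentiable softmax network with weight decay on all parameters. No convexity or growth condition is needed.

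Under Assumption 2, methods act on $\bar\ell_t$, and simulation refers to the $x$-component of $\phi^K$. Call a method *monotone* if its maps are continuous and, for every $k\ge1$ and fixed $g^0,\dots,g^{k-2}$, the map

$$w\mapsto\Phi_k(g^0,\dots,g^{k-2},-w)$$

is the gradient of a convex function. Only the newest gradient is constrained. Examples include GD with any nonnegative step-size schedule, heavy ball, and Nesterov's method.

**Theorem 5 (Exact power of $K$ steps).** *Under Assumption 2, the random vectors simulated in $K$ steps are exactly the limits in probability of outputs of monotone $K$-query methods. Consequently, every $N$-query method is simulated in $2N$ steps.*

The last bound cannot be improved by even one step.

**Proposition 6 (Two steps per query are necessary).** *Let $N\ge1$ and $\rho=1/(8N^2)$. There are a task distribution on $\mathbb R^2$ satisfying Assumptions 1 and 2, and an $N$-query method with output $y_N$, for which the following holds. For every continuously differentiable convex $h^*$, every $z^0$ and $\alpha>0$, and every $K<2N$, the $x$-component of (1) satisfies*

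$$\Pr(|x^K-y_N|<\rho)\le\tfrac12.$$

Theorem 5 also determines the optimal value of the meta-training objective of [1] under Assumption 2, for any number of tasks.

**Corollary 7 (Two steps memorize).** *Consider $T$ tasks satisfying Assumption 2, with continuous validation losses $\ell_t^{\rm val}(x)$. Suppose the gradients $\nabla\bar\ell_t$ are pairwise distinct at some point. For every $K\ge2$,*

$$\inf_{h^*\in\mathcal H,\ z^0}\ \frac1T\sum_{t=1}^T\ell_t^{\rm val}(x_t^K)=\frac1T\sum_{t=1}^T\inf_x\ell_t^{\rm val}(x).$$

### 3.4 Quadratic tasks with task-dependent curvature

The preceding results use curvature shared across tasks. For quadratic losses this is unnecessary, because the iteration can measure the curvature.

**Assumption 3 (Quadratic tasks).** Up to a constant, $\ell_t(\phi)=\frac12\phi^\top A_t\phi-b_t^\top\phi$ with $A_t\succ0$. Almost surely, $A_t$ is a Borel function of its restriction to a fixed subspace $V$ of dimension $m$.

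The second requirement always holds with $m=d$.

**Theorem 8 (Quadratic tasks).** *Under Assumption 3, MetaMiDA simulates $\Phi(A_t,b_t)$ in $m+3$ steps, for every Borel map $\Phi$ into $\mathbb R^d$. In particular, $d+3$ steps simulate the minimizer $A_t^{-1}b_t$.*

**Corollary 9 (Bayes-optimal few-shot regression).** *Let $y_t=X_tw_t+\xi_t$, where $X_t\in\mathbb R^{n\times d}$, $w_t$ and $\xi_t$ are independent, $w_t$ is integrable, and $\xi_t$ is standard Gaussian. With*

$$\ell_t(\phi)=\tfrac12\|X_t\phi-y_t\|^2+\tfrac\lambda2\|\phi\|^2,\qquad\lambda>0,$$

*MetaMiDA simulates $\mathbb E[w_t\mid X_t,y_t]$ in $\min\{n,d\}+3$ steps.*

## 4 Comparisons and limitations

### 4.1 Comparison with PGD-based meta-learning

The advantage over a fixed preconditioner is unbounded. Take $\ell_t(\phi)=\frac{a_t}2\|\phi-w_t\|^2$, with $a_t$ uniform on $\{1,\kappa\}$ and $w_t$ an independent standard Gaussian vector. Theorem 8 applies with $m=1$, so four mirror steps reach any accuracy.

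For PGD with any real matrix $P$,

$$\phi^K-w_t=(I-\alpha a_tP)^K(\phi^0-w_t).$$

Put $q=(\kappa-1)/(\kappa+1)$. For an eigenvalue $p$ of $\alpha P$, the identity $\kappa(1-p)-(1-\kappa p)=\kappa-1$ gives $\max\{|1-p|,|1-\kappa p|\}\ge q$. Thus, for one value of $a_t$, the matrix power has norm at least $q^K$.

Some component of the error is then Gaussian with standard deviation at least $q^K$. It follows that $\Pr(\|\phi^K-w_t\|\ge q^K/2)\ge0.3$. For $\kappa\ge2$, PGD therefore needs $\Omega(\kappa\log(1/\epsilon))$ steps.

### 4.2 Complexity and scope

The lists enumerate quantized histories, so their size is exponential in the dimension and the number of queries. Their slopes are also very large. They depend on $K$, $\epsilon$ and $\delta$, and nothing is claimed on the failure event. Two other features of the results cannot be removed.

**Remark 2 (Curvature is necessary).** For linear losses $\ell_t(\phi)=\langle b_t,\phi\rangle$, we have $\phi^K=\nabla h^*(z^0-\alpha Kb_t)$. If $b_t$ is uniform on $\{b,-b\}$ with $b\ne0$, monotonicity prevents simulation of the one-query output $b_t$ for every $K$. Thus Theorem 3 fails at $\lambda=0$.

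**Remark 3 (Long steps are necessary).** Let $\nabla h^*$ and $\nabla\ell_t$ have Lipschitz constants $G_h$ and $G_\ell$, and suppose $a=\alpha G_hG_\ell<1$. For a minimizer $\phi_t^*$, we have $\|\phi^{k+1}-\phi^k\|\le a\|\phi^k-\phi_t^*\|$. Hence

$$\|\phi^K-\phi_t^*\|\ge(1-a)^K\|\phi^0-\phi_t^*\|.$$

The convergence theorem of [1] requires $a<2^{1/K}-1$. For $K\ge2$, concavity of $x\mapsto\log(2-2^x)$ then gives $(1-a)^K\ge(2-\sqrt2)^2>1/3$. In that regime at least a third of the initial distance remains, so universality is impossible.

## 5 Concluding remarks

Under the assumptions above, a learned mirror map can represent any deterministic first-order optimizer at a cost of two or three steps per query. Convexity of the potential therefore imposes little restriction on multi-step adaptation, and it does not prevent memorization. The optimal factor is two with a redundant parameter. Under Assumption 1 it lies between two and three, and its exact value remains open. So does the power of networks of polynomial size and weight.

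## Appendix A: Proof of Proposition 1

Let the pieces be $l_1,\dots,l_J$, with slopes $p_j$. Duplicate a piece if needed so that $J\ge2$. For each task, the runs visit only finitely many dual points up to time $K$.

Replace $l_j$ by $l_j+j\gamma$. For all sufficiently small $\gamma>0$, each of these points has a unique active piece, namely the originally active piece of largest index. Fix $\gamma$ so that this holds with probability at least $1-\delta/2$. On that event the perturbed list has a unique run, which is also a run of the original list.

Using the perturbed pieces and $\beta>0$, define

$$\begin{aligned}
a_1&=\sigma(\beta(l_1-l_2)),\\
a_i&=\sigma(a_{i-1}+\beta(l_i-l_{i+1})),\qquad1<i<J,\\
h_\beta^*&=\sigma(\beta^{-1}a_{J-1}+l_J+\beta).
\end{aligned}$$

This has the form (2). It is a softplus version of the nested-maximum construction in [9], [10]. Induction gives $a_i=\log\sum_{j\le i+1}e^{\beta l_j}-\beta l_{i+1}$, so

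$$\nabla h_\beta^*=\sigma'\Big(\beta+\beta^{-1}\log\sum_je^{\beta l_j}\Big)\frac{\sum_je^{\beta l_j}p_j}{\sum_je^{\beta l_j}}.$$

As $\beta\to\infty$, this tends to $p_j$ uniformly near any point where only piece $j$ is active. By continuity of $\nabla\ell_t$ and induction on $k$, the iterates converge to the unique run on the event above. Pointwise convergence implies convergence in probability, so a large $\beta$ suffices. ∎

## Appendix B: Proof of Proposition 2

Choose a unit vector $e\perp u$, and split $S$ into $S^\pm$ according to the sign of $\langle u,z\rangle$. Put

$$v^\pm=\pm u\cos\omega+e\sin\omega.$$

By compactness and (3), we can fix $\omega\in(0,\pi/2)$ so small that:

- $\langle v^\pm,z\rangle-2\eta$ is at least $\eta/2$ on $S^\pm$, and at most $-\eta/2$ on $\Omega\cup S^\mp$;
- $\|\nabla f_t(Rv)-n_t^\pm\|\le\theta/3$ whenever $\|v\mp u\|\le2\omega$ and $R\ge1/\omega$.

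Take $(\theta/3)$-nets $Y^\pm$ of $S^\pm$. For $y\in Y^\pm$, define

$$p_y=Rv^\pm+\Lambda y,\qquad\tilde p_y=-p_y+y-D(y).$$

Append an outbound piece and a return piece with these slopes:

$$\begin{aligned}
o_y(z)&=R(\langle v^\pm,z\rangle-2\eta)+\Lambda\big(\langle y,z\rangle-\tfrac12\|y\|^2\big),\\
r_y(z)&=\langle\tilde p_y,z\rangle-\tfrac12\|\tilde p_y\|^2+\tfrac12R^2-R^{3/2}.
\end{aligned}$$

Let $C=\theta+G+\max_{y\in Y^+\cup Y^-}\|D(y)\|$. Fix $\Lambda>0$ so large that $\|\tilde p_y-\tilde p_{y'}\|>2C$ for distinct $y,y'$ in the same net. These differences do not depend on $R$. For points in different nets, the inequality holds once $R$ is large. In what follows, $R\to\infty$ with everything else fixed, and all estimates are uniform in $t$.

**First step.** On $\Omega\cup S$, the original pieces are $\mathcal O(1)$, and the return pieces are $-R^{3/2}+\mathcal O(R)$. On $\Omega$, the outbound pieces are at most $-R\eta/2+\mathcal O(1)$. This proves i).

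At $z\in S^\pm$, the outbound pieces from $Y^\pm$ dominate all others. The largest among them correspond to the points $y\in Y^\pm$ nearest to $z$. Thus $\|y-z\|\le\theta/3$, and the next state is

$$z'=z-p_y-\nabla f_t(p_y),\qquad\|z'-\tilde p_y\|\le C.$$

**Second step.** Since $z'=-Rv^\pm+\mathcal O(1)$, we have $r_y(z')=R^2-o(R^2)$. The original pieces are $\mathcal O(R)$ there. Because $\langle v^+,v^-\rangle=-\cos2\omega$, every outbound piece is at most $R^2\cos2\omega+\mathcal O(R)$.

Hence only return pieces can be active. Among them, the largest is the one whose slope is nearest to $z'$. By the choice of $\Lambda$, this is uniquely $r_y$. The next state is therefore

$$z''=D(y)+(z-y)-\nabla f_t(p_y)-\nabla f_t(\tilde p_y).$$

Finally, $p_y/R\to v^\pm$ and $\tilde p_y/R\to-v^\pm$. For large $R$, the two gradients are within $\theta/3$ of $n_t^\pm$ and $n_t^\mp$, respectively. This proves ii). ∎

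## Appendix C: Proof of Theorem 3 and Corollary 4

**Query points.** Apply Lemmas 10 and 11 of Appendix G. After discarding tasks, the maps $\Phi_k$ are bounded and continuous, a tolerance $r$ is available, and the hypotheses of Proposition 2 on $f_t$ hold for some $u$. Fix a unit vector $e\perp u$.

By strict convexity, $\langle u,\nabla\ell_t\rangle$ has at most one zero on each line parallel to $u$. By Fubini's theorem, almost every $q$ satisfies $\Pr(\langle u,\nabla\ell_t(q)\rangle=0)=0$. Choose a finite set $Q$ of such points, with distinct values of $\langle q,e\rangle$, so that every value of every $\Phi_k$ is at distance less than $r$ from $Q$.

Discard further tasks to obtain $\eta\in(0,1]$ and $B$ with

$$|\langle u,\nabla\ell_t(q)\rangle|\ge4\eta,\qquad\|\nabla\ell_t(q)\|\le B,\qquad\|n_t\|\le B\tag{4}$$

for all $q\in Q$. Fix $0<\theta<\min\{\eta/4,r/6\}$. Let $\Gamma$ be a $\theta$-net of the ball of radius $B+1$ about the origin, and let $[\cdot]$ denote a nearest point of $\Gamma$.

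**Slots.** A *label* is a tuple $\pi=(\hat n,\hat g^0,\dots,\hat g^{k-1})\in\Gamma^{k+1}$ with $0\le k\le N$. Let $q_\pi\in Q$ be nearest to $\Phi_k(\hat g^0,\dots,\hat g^{k-1})$. Number the labels by distinct integers $i(\pi)$.

Start with the pieces

$$l_q(z)=\langle q,z\rangle-\tfrac{\Lambda}2\langle q,e\rangle^2,\qquad q\in Q,$$

and define the slots

$$s_\pi=\big(\Lambda\langle q_\pi,e\rangle+(2B+4)i(\pi)\big)e.$$

On the unit ball about $s_\pi$, as $\Lambda\to\infty$,

$$l_{q_\pi}-l_q=\tfrac\Lambda2\langle q_\pi-q,e\rangle^2+\mathcal O(1).$$

Fix $\Lambda$ so large that only $l_{q_\pi}$ is active on this ball, and distinct slots are at least $2B+4$ apart.

**Jumps.** Let $\Omega$ be the union of the closed $\eta$-balls about the slots. Put $c=(2B+4)u$ and $z^0=-c$. The set $S$ and the map $D$ consist of the following parts.

1. On $\{z^0\}$, set $D(z^0)=c$.
2. On the closed ball of radius $B+1$ about $c$, set $D(y)=s_{(\hat n)}+\hat n$, where $\hat n=[c-y]$.
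3. For each label $\pi$ with $k<N$ and first entry $\hat n$, include
$$S_\pi=\{y:\|y-s_\pi\|\le B+1,\ |\langle u,y\rangle|\ge3\eta\}.$$
On this set, put $D(y)=s_{(\pi,[s_\pi-y])}+\hat n$.

These parts are at least $2$ apart. Extend the list by Proposition 2. The point $y$ in its conclusion then always belongs to the same part as $z$.

**Runs.** The state $z^2$ is within $\theta$ of $c-n_t$. The next jump therefore selects $\hat n$ with $\|\hat n-n_t\|\le3\theta$, and $z^4$ is within $4\theta$ of $s_{(\hat n)}$.

Suppose $z^{3k+4}$ is within $4\theta$ of $s_\pi$, where $\pi=(\hat n,\hat g^0,\dots,\hat g^{k-1})$. This state lies in $\Omega$, so $\phi^{3k+4}=q_\pi$. If $k<N$, then (4) gives $z^{3k+5}\in S_\pi$. The following jump selects $\hat g^k=[s_\pi-y]$, and

$$\|\hat g^k-\nabla\ell_t(q_\pi)\|\le6\theta<r,\qquad\|z^{3k+7}-s_{(\pi,\hat g^k)}\|\le4\theta.$$

By induction, the points $\phi^{3k+4}$ and vectors $\hat g^k$ satisfy the hypotheses of Lemma 10. Hence $\|\phi^{3N+4}-x^N\|\le\epsilon$. Proposition 1 completes the proof of Theorem 3.

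For Corollary 4, put $L=\kappa\lambda$. After $N$ queries, Nesterov's method has objective gap at most $Le^{-N/\sqrt\kappa}$ [19, Theorem 3.18]. The center-of-gravity method on the unit ball makes a query with gap at most $L(1-1/\mathrm e)^{N/d}$ [19, Theorem 2.1]. For the latter method, output the query with the smallest gradient. The inequalities

$$\lambda^2\|x-\phi_t^*\|^2\le\|\nabla\ell_t(x)\|^2\le2L\big(\ell_t(x)-\ell_t(\phi_t^*)\big)$$

show that the faster method reaches distance $\epsilon/2$ within the stated number of queries. Apply Theorem 3 with accuracy $\epsilon/2$. ∎

## Appendix D: Proof of Theorem 5 and Corollary 7

Write $z=(\zeta,\tau)$ in the coordinates of Assumption 2, and let $g^k=\nabla\bar\ell_t(x^k)$.

**MetaMiDA is monotone.** The state $z^{k-1}$ is a continuous function of $g^0,\dots,g^{k-2}$. So is $\tau^k=\tau^{k-1}-\alpha\lambda\,\partial_\tau h^*(z^{k-1})$. The formula

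$$x^k=\nabla_\zeta h^*(\zeta^{k-1}-\alpha g^{k-1},\tau^k)\tag{5}$$

therefore defines a monotone method. This proves one inclusion.

**Monotone methods are simulated.** Fix a monotone $K$-query method, and put $\bar\zeta^k=-\sum_{j<k}g^j$ along its trajectory. Substituting $g^j=\bar\zeta^j-\bar\zeta^{j+1}$ gives $x^k=X_k(\bar\zeta^0,\dots,\bar\zeta^k)$. Here $X_k$ is continuous. For every $k$-tuple $\pi$, we have $X_k(\pi,\cdot)=\nabla F_\pi$ with $F_\pi$ convex.

Discard tasks so that $\|\bar\zeta^k\|\le B-1$ for all $k\le K$. Let $\mathcal B$ be the closed ball of radius $B$ about the origin. Let $M$ bound $\|X_k\|+B$ when all arguments lie in $\mathcal B$. For $\theta\in(0,1)$, take a $\theta^3/(4M)$-net $\Gamma$ of $\mathcal B$.

For $\pi\in\Gamma^k$, $k\le K$ and $c\in\Gamma$, let $T_{\pi,c}$ be the tangent at $c$ to $\tilde F_\pi=F_\pi+\frac\theta2\|\cdot\|^2$. On $\mathcal B$,

$$\tfrac\theta2\|\zeta-c\|^2\le\tilde F_\pi(\zeta)-T_{\pi,c}(\zeta)\le2M\|\zeta-c\|.$$

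Thus every $c$ maximizing $T_{\pi,c}(\zeta)$ satisfies $\|c-\zeta\|\le\theta$.

Number the tuples over $\Gamma$ of length at most $K+1$ by distinct nonnegative integers $i(\pi)$, giving longer tuples smaller numbers. Put $\tau_\pi=\Lambda4^{i(\pi)}$. For tuples $\pi$ of length at most $K$, use the pieces

$$l_{\pi,c}(\zeta,\tau)=T_{\pi,c}(\zeta)+\tfrac12\tau_\pi^2+(\tau_\pi-\tau_{(\pi,c)})(\tau-\tau_\pi).$$

For any such tuple $\pi'$, writing $\Delta=\tau_\pi-\tau_{\pi'}$ gives

$$l_{\pi,c}(\zeta,\tau_{\pi'})=T_{\pi,c}(\zeta)+\tfrac12\tau_{\pi'}^2-\tfrac12\Delta^2+\tau_{(\pi,c)}\Delta.$$

If $\pi\ne\pi'$, then $|\Delta|\ge3\Lambda$. If moreover $\Delta>0$, then $\tau_{(\pi,c)}\le\tau_\pi/4\le\Delta/3$. For either sign, the last two terms sum to at most $-\Lambda^2$.

For large $\Lambda$, every piece active at $(\zeta,\tau_\pi)$ with $\zeta\in\mathcal B$ is therefore some $l_{\pi,c}$ with $\|c-\zeta\|\le\theta$. It produces $x=X_k(\pi,c)+\theta c$ and moves $\tau$ exactly to $\tau_{(\pi,c)}$.

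Start at $z^0=(0,\tau_\emptyset)$. For each retained task, continuity and induction show that, as $\theta\to0$, the $\zeta$- and $x$-components of all runs converge to those of the method. In particular, the $\zeta$-components remain in $\mathcal B$. Proposition 1 gives the simulation. The set of simulated vectors is closed under convergence in probability, which proves the other inclusion.

**General methods.** By Lemma 10, we may assume an $N$-query method is continuous. Query each point twice and ignore the second reply. No iterate now depends on the newest gradient, so this is a monotone $2N$-query method.

For Corollary 7, one query identifies the task. Hence arbitrary task-specific targets form the output of a continuous one-query method. Repeating that query $K\ge2$ times gives a monotone method. Simulate it with $\delta<1/T$, choose targets approaching the validation infima, and use continuity. ∎

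## Appendix E: Proof of Proposition 6

Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $[0,1]$. Put $y_0=0$ and $y_i=2i+\xi_{i-1}$ for $1\le i\le N$. With $b(x)=\max\{0,1-|x|/\rho\}$, define

$$f_t'(x)=\tanh x+\gamma\sum_{i=0}^{N-1}\xi_i\,b(x-y_i),\qquad\gamma=\frac{\rho}{\cosh^2(2N)}.$$

The bumps have disjoint supports inside $[-2N,2N]$. Hence $f_t'$ is bounded and nondecreasing, and $\ell_t(x,s)=f_t(x)+\frac12(x^2+s^2)$ satisfies both assumptions. A query at $y_i$ reveals $y_{i+1}$, so $N$ queries yield $y_N$.

Say that an iterate $x^k$ of (1) *hits* $i$ if $|x^k-y_i|<\rho$. For $1\le i\le N$ and $0\le k\le K$, let $E_{i,k}$ be the event that:

- $x^k$ hits $i$;
- no earlier iterate hits an index at least $i$;
- none of $x^0,\dots,x^{k-2}$ hits $i-1$.

Condition on $\xi_0,\dots,\xi_{i-2}$, which fixes $y_0,\dots,y_{i-1}$. Suppose $k\ge1$. On $E_{i,k}$, the states through $z^{k-1}$ agree with those obtained by deleting all bumps of index at least $i-1$. Those states are deterministic, and so is $\tau^k$. The gradient $g^{k-1}$ agrees on this event with a fixed nondecreasing affine function of $\xi_{i-1}$.

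By (5), on $E_{i,k}$ we have $x^k=\psi(\xi_{i-1})$ for a fixed nonincreasing function $\psi$. This also holds for $k=0$. Since $2i+\xi-\psi(\xi)$ increases at rate at least one, $\Pr(E_{i,k})\le2\rho$. The union of these events has probability at most $4N^2\rho=1/2$.

Outside this union, let $T_i$ be the first time that an index at least $i$ is hit. Suppose $i\ge1$ and $T_i\le K$, with $j\ge i$ the index hit. Since $E_{j,T_i}$ fails, $j-1$ was hit by time $T_i-2$. Thus $T_i\ge T_{i-1}+2$. Hitting $N$ at time $K$ would therefore force $K\ge2N$. ∎

## Appendix F: Proof of Theorem 8 and Corollary 9

Discard tasks so that $\mu I\preceq A_t\preceq LI$ for some $\mu,L>0$. Choose unit vectors $e_0,\dots,e_{m+2}$ such that $e_1,\dots,e_m$ form a basis of $V$. Take them so close together that $\langle e_k,A_te_l\rangle\ge\mu/2$ for all $k,l$. By assumption, $A_t=\Psi(A_te_1,\dots,A_te_m)$ for a Borel map $\Psi$.

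By the Lusin and Tietze theorems, after discarding further tasks we may assume that $\Phi$ and $\Psi$ are continuous everywhere. We may also assume that the retained pairs $(A_t,b_t)$ have compact closure $\mathcal C$.

**Output pieces.** Let $\Omega^0$ be a closed ball containing the unit neighborhood of $\Phi(\mathcal C)$. Start with the pieces $\langle q,z\rangle-\frac12\|q\|^2$, where $q$ ranges over an $\epsilon$-net of $\Omega^0$. At $z\in\Omega^0$, every active slope is within $\epsilon$ of $z$. It remains to steer $z^K$ near $\Phi(A_t,b_t)$, where $K=m+3$.

**Probes.** Choose $S^0=\{z^0\}$ beyond $\Omega^0$ in direction $e_0$, in the sense of Appendix G. For $k=0,\dots,m+1$, apply Lemma 12 to $(\Omega^k,S^k)$ with

$$v=(-1)^ke_k,\qquad v'=(-1)^{k+1}e_{k+1}.$$

Set $\Omega^{k+1}=\Omega^k\cup S^k$, and let $S^{k+1}$ be the union of the resulting image sets.

Use tolerance $1/2$ at stage $0$, where the only anchor is $z^0$. Use tolerance $\theta\in(0,1)$ afterwards. Thus $z^0$ and the first slope $p^0$ do not depend on $\theta$. Return pieces are added only at stage $m+1$, with the map $w$ defined next. Later stages preserve the active pieces on all earlier sets.

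**Decoding.** A point $y^{m+1}\in S^{m+1}$ lies in exactly one image set. It therefore determines a stage-$m$ probe and its anchor $y^m$. Continuing backwards determines anchors $y^k$, slopes $p^k$ and scales $R^{(k)}$ for all $k\le m$. Define

$$\hat g^k=y^k-y^{k+1},\qquad\hat A=\Psi\Big(\big((-1)^k\hat g^k/R^{(k)}\big)_{k=1}^m\Big),\qquad\hat b=\hat Ap^0-\hat g^0.$$

With $\dagger$ denoting the pseudoinverse, set

$$w(y^{m+1})=\hat A^\dagger\big(z^0+K\hat b-\Phi(\hat A,\hat b)\big)-\sum_{k=0}^mp^k.$$

**Runs.** In any run, $z^k\in S^k$ for $k\le m+1$, and the selected anchor is within $\theta$ of $z^k$. For $k\ge1$, the anchor thus lies in the same image set as $z^k$. Decoding therefore recovers the probes actually used, and

$$\|\hat g^k-(A_tp^k-b_t)\|\le2\theta.$$

It follows that $(-1)^k\hat g^k/R^{(k)}=A_te_k+\mathcal O(\theta)$ for $1\le k\le m$. Hence $(\hat A,\hat b)\to(A_t,b_t)$ uniformly as $\theta\to0$.

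The last probe and its return satisfy $\phi^{m+1}+\phi^{m+2}=w(y^{m+1})$. Summing (1) gives

$$z^K=z^0+Kb_t-A_t\hat A^\dagger\big(z^0+K\hat b-\Phi(\hat A,\hat b)\big).$$

This converges uniformly to $\Phi(A_t,b_t)$. Proposition 1 completes the proof of Theorem 8.

For Corollary 9, put $H_t=X_t^\top X_t$. Then $A_t=H_t+\lambda I$ and $b_t=X_t^\top y_t$. The likelihood is proportional to $\exp(w^\top b_t-\frac12w^\top H_tw)$, so the posterior mean is a Borel function of $(A_t,b_t)$.

If $n\ge d$, take $m=d$. Otherwise, Fubini's theorem gives a fixed $U\in\mathbb R^{d\times n}$ of rank $n$ with $\operatorname{rank}(X_tU)=\operatorname{rank}(X_t)$ almost surely. These two matrices then have the same range, which yields the Nyström identity

$$H_t=(H_tU)(U^\top H_tU)^\dagger(H_tU)^\top.$$

Thus Assumption 3 holds with $V=\operatorname{range}(U)$ and $m=n$. ∎

## Appendix G: Useful lemmas

**Lemma 10.** *Fix an $N$-query method and $\epsilon>0$. After discarding tasks, its maps may be taken bounded and continuous without changing its trajectory. Moreover, there is $r>0$ such that, for every retained task, the inequalities*

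$$\|q^k-\Phi_k(\hat g^0,\dots,\hat g^{k-1})\|<r\quad(k\le N),\qquad\|\hat g^k-\nabla\ell_t(q^k)\|<r\quad(k<N)$$

*imply $\|q^N-x^N\|\le\epsilon$.*

*Proof.* Apply Lusin's theorem to $\Phi_k$ under the law of $(g^0,\dots,g^{k-1})$. It gives a compact set of probability arbitrarily close to one on which $\Phi_k$ is continuous. Extend this restriction boundedly and continuously by Tietze's theorem. If all histories lie in their compact sets, the trajectory is unchanged.

For each task, continuity and induction give a valid $r$. The event that a given $r$ works is measurable, since it suffices to test rational sequences. These events increase as $r\downarrow0$, so one $r$ works after discarding further tasks. ∎

**Lemma 11.** *Under Assumption 1, after discarding tasks, the gradients $\nabla f_t$ are uniformly bounded and (3) holds uniformly for some unit vector $u$.*

*Proof.* The function $f_t^\infty(v)=\lim_{R\to\infty}f_t(Rv)/R$ is convex, Lipschitz and positively homogeneous. By the Rademacher and Fubini theorems, there is a unit vector $u$ such that, almost surely, $f_t^\infty$ is differentiable at both $u$ and $-u$.

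Let $R_i\to\infty$ and $v_i\to\pm u$. Divide the gradient inequality between $R_iv_i$ and $R_iw$ by $R_i$. Every limit point $p$ of the bounded sequence $\nabla f_t(R_iv_i)$ then satisfies

$$f_t^\infty(w)\ge f_t^\infty(\pm u)+\langle p,w\mp u\rangle\qquad\text{for all }w.$$

Thus $p=\nabla f_t^\infty(\pm u)$, which proves (3). To obtain uniformity, apply Egorov's theorem to the supremum of the errors over $R\ge i$ and $\|v\mp u\|\le1/i$. Finally, discard tasks with large Lipschitz constants. ∎

For compact sets, say that $S$ is *beyond* $\Omega$ in direction $v$ if $\min_S\langle v,\cdot\rangle>\max_\Omega\langle v,\cdot\rangle$. The last lemma cuts $S$ into successive small slices, a device familiar from dentability arguments in convex geometry.

**Lemma 12.** *Let $\mathcal C$ be a compact set of pairs $(A,b)$ with $A\succ0$. Let $v,v'$ be unit vectors with $\langle v',Av\rangle<0$ on $\mathcal C$. Suppose $S$ is beyond $\Omega$ in direction $v$, and let $\theta\in(0,1)$.*

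*Every list can be extended by finitely many probe pieces, with anchors $y_j\in S$ and slopes $p_j=R_jv_j$, where $R_j\ge1/\theta$ and $\|v_j-v\|\le\theta$, so that:*

*i) the active pieces on $\Omega$ are unchanged;*

*ii) every piece active at $z\in S$ is a probe $j$ with $\|z-y_j\|\le\theta$;*

*iii) the image sets $S_j=\{z-Ap_j+b:z\in S,\ (A,b)\in\mathcal C\}$ are more than $1$ apart, and are beyond $\Omega\cup S$ in direction $v'$.*

*Given any map $w:S\to\mathbb R^d$, the extension can instead be made with additional return pieces so that i)–iii) hold and:*

*iv) the only active piece on $S_j$ has slope $w(y_j)-p_j$.*

*Proof.* Put $\psi(z)=\langle v,z\rangle+\frac\omega2\|z\|^2$. Choose $\omega>0$ so small that $\|\nabla\psi-v\|\le\theta$ on the convex hull of $S$. By compactness we may also arrange, for some $c>0$, that

$$\langle\nabla\psi(y'),A\nabla\psi(y)\rangle\ge c,\qquad\langle v',A\nabla\psi(y)\rangle\le-c,\qquad\langle\nabla\psi(y),z-y\rangle\le-c$$

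for all $y,y'\in S$, $z\in\Omega$ and $(A,b)\in\mathcal C$.

Let $\nu=\min\{c/4,\omega\theta^2/12\}$. Take a $\nu$-net $y_1,\dots,y_J$ of $S$, ordered by nondecreasing $\psi$. Define

$$v_j=\nabla\psi(y_j),\qquad\chi_j(z)=\langle v_j,z-y_j\rangle+3\nu.$$

Then $\chi_j\le-\nu$ on $\Omega$.

For $j=1,\dots,J$ in order, append the probe $R_j\chi_j$. If return pieces are required, also append

$$r_j(z)=\langle w(y_j)-p_j,z\rangle-R_j^{3/2}.$$

The compact set $W_j=\Omega\cup S\cup S_1\cup\dots\cup S_{j-1}$ does not depend on $R_j$. Points of $S_j$ have the form $-R_jAv_j+\mathcal O(1)$. We can therefore choose $R_j\ge1/\theta$ so large that the following hold, where "earlier" means present before round $j$.

- (a) Every earlier piece has absolute value less than $R_j\nu$ on $W_j$.
- (b) Property iii) holds for $S_1,\dots,S_j$, and every $\chi_i$, $1\le i\le J$, is at most $-\nu$ on $S_j$.
- (c) If present, $r_j$ is below every earlier piece on $W_j$. On $S_j$, it is above probe $j$ and every earlier piece.

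For (c), note that $r_j\to-\infty$ uniformly on $W_j$. On $S_j$, it is at least $cR_j^2-\mathcal O(R_j^{3/2})$, while earlier pieces are $\mathcal O(R_j)$ and probe $j$ is negative.

By (a), on $W_j$ probe $j$ is above all earlier pieces wherever $\chi_j\ge\nu$. It is below all of them wherever $\chi_j\le-\nu$. Together with (b) and (c), this proves i), iii) and iv).

For ii), let $z\in S$ and choose $i$ with $\|z-y_i\|\le\nu$. Since $\|v_i\|\le2$, we have $\chi_i(z)\ge\nu$. Return pieces are inactive on $S$. Hence every active piece is a probe $j\ge i$ with $\chi_j(z)>-\nu$. The ordering gives $\psi(z)\le\psi(y_i)+2\nu\le\psi(y_j)+2\nu$. Therefore

$$\tfrac\omega2\|z-y_j\|^2=\psi(z)-\psi(y_j)-\langle v_j,z-y_j\rangle\le6\nu,$$

which yields $\|z-y_j\|\le\theta$. ∎
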